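\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}

\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\level}{level}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Query Complexity of Retraining Linear Classifiers\\ on Random Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

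\begin{document}

\maketitle

\begin{abstract}
A common way to improve a classifier is to collect some of its mistakes, retrain, and repeat.
If the mistakes are drawn at random from an unknown distribution, then $d\cdot\mathrm{polylog}(1/\epsilon)$ of them are known to suffice for error $\epsilon$ on linearly separable data in $\real^d$, provided that the learner may deploy nonlinear models.
This work determines what happens when every deployed model must be linear.
We show that no update rule achieves a bound polynomial in $d$ and $\ln(1/\epsilon)$.
For $\ln(1/\epsilon)\le d\le 1/\epsilon$, the optimal number of mistakes is $\exp(\Theta(\sqrt{\ln d\,\ln(1/\epsilon)}))$.
We also find the tradeoff with unlabeled data: given $n\le 1/(\epsilon d)$ unlabeled points, the same formula holds with $\epsilon n$ in place of $\epsilon$.
The lower bound is derived by nesting spherical codes with hidden codewords.
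The upper bound recursively takes Radon points of the outputs of an arbitrary empirical risk minimizer.
\end{abstract}

\section{Introduction}

Many training procedures alternate between finding inputs on which the current model fails and refitting the model to them. Adversarial training \cite{madry}, hard example mining \cite{sung} and dynamic benchmarking \cite{shirali} all have this form. A basic model of such a loop is learning from {\it equivalence queries} \cite{angluin} with {\it random counterexamples} \cite{dohrn}. The learner submits a classifier, and receives an example drawn from the data distribution conditioned on being misclassified.

Random counterexamples can be far more useful than ordinary samples. If the distribution is known, a finite class can be learned with logarithmically many queries, all of which belong to the class \cite{dohrn}. Such queries are called {\it proper}. If the distribution is unknown, G{\l}uch and Urbanke \cite{gluch} reach error $\epsilon$ on any class of VC dimension $d$ with $O(d\log^9(1/\epsilon))$ queries. Their queries are not proper: they are majority votes whose predictions have been flipped on chosen regions. They point out that submitting such modified models departs from the way adversarial training is actually run. Braverman et al.\ \cite[Section 5]{braverman} note that this result relies on improper queries, and pose the tradeoff between queries and unlabeled samples as an open direction. This leaves two questions about linear classifiers. Do $\poly(d,\ln(1/\epsilon))$ proper queries suffice when the distribution is unknown? If not, how much unlabeled data makes up the difference?

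A separate line of work finds an obstacle in a related loop. Charles, Rajput, Wright and Papailiopoulos \cite{charles} view adversarial training of a linear classifier as a game between an attacker and an empirical risk minimizer (ERM). They show that the ERM can prolong the game for exponentially many rounds by moving through a {\it spherical code}, since the example that excludes one codeword excludes no other. Their obstacle needs an uncooperative ERM, and they show that gradient updates avoid it.

\paragraph{Our contributions.}
We construct an obstacle that no update rule can avoid, and answer both questions. We hide one codeword of a planar spherical code, and attach to it a learning problem that becomes visible only when the model is aligned with that codeword. Nesting this construction forces any learner to solve many smaller problems one after another in the same few coordinates. This gives a superpolynomial lower bound, even for learners with unlimited computation and memory.

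We then show that the bound is tight up to the constant in the exponent whenever $d\ge\ln(1/\epsilon)$. The behavior that makes an ERM slow in \cite{charles}, that successive models fail on different examples, makes a suitable convex combination of those models accurate. Both bounds extend to learners with $n$ unlabeled points. In particular, polynomially many queries suffice in this range exactly when $n\ge 1/(\epsilon\poly(d))$. Up to factors polynomial in $d$, this is the size of a labeled sample from which one could learn with no queries at all.

\subsection{Related Work}

Our results are closest to \cite{gluch} and \cite{braverman} in subject, and we follow \cite{charles} in considering retraining with an arbitrary ERM. Other bounds for random counterexamples depend on the size or the Littlestone dimension of the class \cite{dohrn,bhatia,chase}, both of which are infinite for halfspaces. On data with margin $\gamma$, the Perceptron needs $1/\gamma^2$ counterexamples \cite{novikoff} and cutting plane methods need $O(d\ln(1/\gamma))$ \cite{maass}. Like \cite{gluch}, we assume no margin.

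On a finite data set of size $m$, our problem is linear programming with access to uniformly random violated constraints. The best earlier margin-free bound that we know for such access comes from Clarkson's first sampling algorithm \cite{clarkson}, which examines about $\poly(d)\sqrt m$ constraints. We reduce this to $\poly(d,\ln m)\exp(\sqrt{2\ln(d+2)\ln m})$. Clarkson's second algorithm examines only $\poly(d)\ln m$ constraints, but it samples from reweighted data. Our lower bound shows that random violators cannot simulate this reweighting efficiently. Lower bounds are known for the Random-Edge pivoting rule \cite{gartner,milatz,friedmann}, but they concern one particular memoryless algorithm. We know of no earlier superpolynomial bound that holds for all learners.

Several of our tools are borrowed. Restarting an inner problem whenever an outer variable moves goes back to Klee and Minty \cite{klee}. Showing that each query uncovers one link of a hidden chain is standard in lower bounds for optimization \cite{nemirovski,carmon}. Our algorithm has the recursive shape of Schapire's boosting \cite{schapire} and of the hierarchical benchmarks of \cite{shirali}. Iterated Radon points were introduced in \cite{cemst} and used to combine independently trained models in \cite{kamp}, and related convexity arguments turn majority votes into proper classifiers in \cite{bousquet}. Querying a centerpoint of the remaining candidates is a form of the cutting plane method in \cite{maass}.

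\section{Overview}\label{sec:prelim}

Let $\mD$ be a distribution on $\real^d\times\{\pm1\}$. The set of mistakes of a linear classifier $w\in\real^d$, and its error, are
\[
E(w):=\{(x,y): y\ip{w}{x}\le 0\},\qquad \err(w):=\mD(E(w)).
\]
A {\it counterexample} to $w$ is a draw from $\mD$ conditioned on $E(w)$. For a list $S$ of examples, the {\it version space} $V(S)$ is the set of $w\in\real^d$ that make no mistake on $S$. An ERM is any rule that returns an element of $V(S)$. We write $[N]=\{1,\dots,N\}$ and take $0<\epsilon\le 1/2$.

\paragraph{Retraining on counterexamples.}
The learner does not know $\mD$. It receives $n\ge0$ independent unlabeled points from $\mD$, and then follows Algorithm \ref{alg:loop} with an update rule $\mA$ of its choice. The rule may be randomized, may keep any state, may repeat a query, and need not fit the examples it has seen.

\begin{algorithm}[htb]
\caption{Retraining on random counterexamples}\label{alg:loop}
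{\small
\begin{algorithmic}
\STATE {\bfseries Input:} Unlabeled sample $U$ of size $n$, update rule $\mA$, number of queries $T$.
\STATE Let $S$ be the empty list.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Query $w_t\leftarrow\mA(U,S)\in\real^d$. If $\err(w_t)=0$, stop and return $w_t$.
\STATE Receive a counterexample to $w_t$ and append it to $S$.
\ENDFOR
\STATE Return $w_{T+1}\leftarrow\mA(U,S)\in\real^d$.
\end{algorithmic}}
\end{algorithm}

\paragraph{Main results.}
We place a single condition on the data.
\begin{asm}\label{asm:sep}
There is a $w^*\in\real^d$ with $\err(w^*)=0$.
\end{asm}
Let $Q(d,\epsilon,n)$ be the least $T$ for which some update rule, on every $\mD$ satisfying Assumption \ref{asm:sep}, returns a classifier of error at most $\epsilon$ with probability at least $2/3$.

A batch of counterexamples to $w$ prevents later models from repeating most of the mistakes of $w$. To state this, for $\beta,\delta\in(0,1)$ define
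\[
m(\beta,\delta):=\left\lceil\max\left\{\frac4\beta\log_2\frac2\delta,\ \frac{8d}\beta\log_2\frac{13}\beta\right\}\right\rceil .
\]
\begin{lemma}\label{lem:batch}
The set $V(S)$ is convex, shrinks as $S$ grows, and almost surely contains $w^*$. If $m(\beta,\delta)$ counterexamples to $w$ are appended to $S$, then with probability at least $1-\delta$, every $w'\in V(S)$ satisfies
\[
\mD(E(w)\cap E(w'))\le\beta\err(w).
\]
\end{lemma}
\begin{proof}
$V(S)$ is an intersection of open halfspaces, each of which almost surely contains $w^*$. The sets $E(w')$ are homogeneous halfspaces in the variable $yx$, so they have VC dimension $d$. By \cite{blumer}, with probability at least $1-\delta$, a sample of size $m(\beta,\delta)$ from any distribution meets every such set of probability more than $\beta$. Apply this to $\mD$ conditioned on $E(w)$.
\end{proof}

Lemma \ref{lem:batch} says nothing about the new mistakes of $w'$. Our first result shows that no update rule can bring these under control in polynomially many rounds.

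\begin{theorem}[Informal]
For $\ln(1/\epsilon)\le d\le1/\epsilon$ and without unlabeled data, every update rule needs $\exp(\Omega(\sqrt{\ln d\,\ln(1/\epsilon)}))$ counterexamples to reach error $\epsilon$.
\end{theorem}

This rate can be attained with any ERM, if we also query convex combinations of its outputs.

\begin{theorem}[Informal]
There is an update rule that reaches error $\epsilon$ with no unlabeled data and $\poly(d,\ln(1/\epsilon))\exp(\sqrt{2\ln(d+2)\ln(1/\epsilon)})$ counterexamples.
\end{theorem}

Finally, $n$ unlabeled points let the learner start from error about $1/n$, and give no further help.

\begin{theorem}[Informal]
For $n\ge1$ and $\ln(1/\epsilon)\le d\le 1/(\epsilon n)$, we have
\[
Q(d,\epsilon,n)=\exp\Big(\Theta\big(\sqrt{\ln d\,\ln(1/(\epsilon n))}\big)\Big).
\]
\end{theorem}

\section{Fundamental Limits of Retraining with Linear Queries}\label{sec:lower}

We begin with the lower bound. Its parameters are a branching factor $b$ and a depth $K$.

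\begin{theorem}\label{thm:lower}
Let $b\ge2$, $K\ge1$ and $n\ge1$ be integers, and suppose that $d\ge2bK+1$ and $\epsilon n\le b^{-33K^2}$. For every update rule that uses $n$ unlabeled points and fewer than $b^K$ queries, there is a finitely supported $\mD$ satisfying Assumption \ref{asm:sep} on which the output has error more than $\epsilon$ with probability at least $3/4$.
\end{theorem}

We only need the simplest spherical code, namely $N\ge3$ equally spaced unit vectors $v_1,\dots,v_N\in\real^2$. As in \cite{charles}, its role is to supply many directions, very few of which can matter to any one model.

\begin{lemma}\label{lem:code}
There is a $\kappa\in(0,1)$, depending only on $N$, with the following property. If $u\in\real^2$ satisfies $\ip{v_i}{u}\le1$ for all $i$, then $\|u\|\le2$, and $\ip{v_i}{u}\ge1-\kappa$ for at most two indices $i$.
\end{lemma}
\begin{proof}
If $u\ne0$, some $v_i$ is within angle $\pi/3$ of $u$, so $\|u\|\le2$. If no $\kappa$ worked, then by compactness some $u$ would satisfy $\ip{v_i}{u}=1$ for three distinct $i$. This is impossible, since a line meets a circle at most twice.
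\end{proof}

Think of each example as a linear constraint on the model. We set aside $b$ planes of coordinates and choose a secret codeword in each. There are three kinds of constraints. {\it Guards} have the largest probability, and confine each plane to the polygon of Lemma \ref{lem:code}. {\it Copies} form $b$ independent instances of depth $K-1$. The constraints of the $j$-th instance are tiny perturbations of the secret guard in plane $j$. A query inside the polygons can violate them only by approaching the secret edge, and a query outside almost always receives a guard. {\it Triggers} have the smallest probability, and push the model to the secret edge of plane $j$ once it has reached that of plane $j-1$. A trigger reveals the next codeword, but is unlikely to be seen until the current instance has been solved.

All $b$ instances use the same coordinates, as each is placed inside the solution set of the previous one. One step of the recursion therefore multiplies the number of queries by $b$, while adding only $2b$ dimensions and two scales of probability. The complete argument is in Appendix \ref{sec:lower_proof}. Taking $b=2$ already rules out every polynomial bound.

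\begin{cor}\label{cor:finite}
For every $d\ge5$ and every update rule, there is a linearly separable list of $2^{O(d^2)}$ examples in $\real^d$ on which the rule needs at least $2^{\lfloor(d-1)/4\rfloor}$ uniformly random counterexamples to find a linear separator with probability $2/3$. In particular, $Q(d,\epsilon,0)$ is not bounded by any polynomial in $d$ and $\ln(1/\epsilon)$.
\end{cor}

This covers, for example, retraining a support vector machine or logistic regression on all mistakes sampled so far, in batches of any size. The hard data sets have extremely small margin, so their coordinates need very many bits. Some such feature is unavoidable, in view of the cutting plane bound $O(d\ln(1/\gamma))$.

\section{Retraining with Radon-based Updates}\label{sec:upper}

We now turn to algorithms. By Lemma \ref{lem:batch}, an ERM that is retrained on large batches produces models whose mistakes overlap very little. A majority vote of these models would be accurate, but it is not linear. The following classical fact (see \cite[Chapter 1]{matousek}) provides a linear substitute. From here on, let $r:=d+2$.

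\begin{prop}[Radon]
For any $w_1,\dots,w_r\in\real^d$, there are disjoint sets $I,I'\subseteq[r]$ and a point $\overline w\in\conv\{w_i:i\in I\}\cap\conv\{w_i:i\in I'\}$.
\end{prop}

We call $\overline w$ a {\it Radon point}. It can be found by solving one system of linear equations.

\begin{lemma}\label{lem:radon}
If $\overline w$ is a Radon point of $w_1,\dots,w_r$, then $E(\overline w)\subseteq\bigcup_{i<j}\big(E(w_i)\cap E(w_j)\big)$.
\end{lemma}
\begin{proof}
Suppose $y\ip{\overline w}{x}\le0$. By linearity, $y\ip{w_i}{x}\le0$ for some $i\in I$, and also for some $i\in I'$. These two indices differ.
\end{proof}

Algorithm \ref{alg:radon} applies this step recursively. All of its calls share one list $S$. Calls near the top of the recursion are few, so they can afford larger batches. In this section, the subroutine \textsc{Base} is an arbitrary ERM.

\begin{algorithm}[htb]
\caption{$\textsc{Train}(k)$}\label{alg:radon}
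{\small
\begin{algorithmic}
\STATE {\bfseries Shared:} List $S$, confidence parameter $\delta'$, subroutine \textsc{Base}.
\STATE If $k=0$, return the output of \textsc{Base}.
\FOR{$i=1$ {\bfseries to} $r$}
\STATE Set $w_i\leftarrow\textsc{Train}(k-1)$.
\STATE Append $m(r^{-(k+2)},\delta')$ counterexamples to $w_i$ to the list $S$.
\ENDFOR
\STATE Return a Radon point of $w_1,\dots,w_r$.
\end{algorithmic}}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$, $K=\lceil\sqrt{2\ln(1/\epsilon)/\ln r}\,\rceil$ and $\delta'=\delta/(2r^K)$, and let \textsc{Base} be any ERM. With probability at least $1-\delta$, $\textsc{Train}(K)$ returns a classifier of error at most $\epsilon$. The number of queries is at most
\[
\poly\big(d,\ln(1/\epsilon),\ln(1/\delta)\big)\cdot\exp\Big(\sqrt{2\ln(d+2)\ln(1/\epsilon)}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{sec:upper_proof}. When $d=(1/\epsilon)^{o(1)}$ and $\delta$ is constant, the bound is $(1/\epsilon)^{o(1)}$. Linear queries thus remain much more useful than ordinary labeled samples, of which order $d/\epsilon$ are needed.

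\section{Retraining with Unlabeled Data}\label{sec:unlabeled}

An ERM with no data may have constant error, and Algorithm \ref{alg:radon} pays to reduce the error all the way from there. Unlabeled data allow a better starting point. We use a second classical fact (see \cite[Chapter 1]{matousek}).

\begin{prop}[Centerpoint]\label{prop:center}
For every finite nonempty $R\subseteq\real^d$, there is a point $q\in\conv(R)$ such that every closed halfspace containing $q$ contains at least $|R|/(d+1)$ points of $R$.
\end{prop}

Let $\sgn$ take values in $\{-1,0,1\}$. The {\it pattern} of $w$ is the vector $(\sgn\ip{w}{x})_{x\in U}$, and $\widehat\Delta(w,w')$ denotes the fraction of coordinates in which the patterns of $w$ and $w'$ differ. Algorithm \ref{alg:base} starts with one candidate for each pattern, and eliminates candidates until none remain. The candidate with the pattern of $w^*$ is accurate, so it is unlikely to be eliminated unless the query is accurate too. The last two steps identify an accurate query.

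\begin{algorithm}[htb]
\caption{\textsc{Base} with unlabeled data}\label{alg:base}
{\small
\begin{algorithmic}
\STATE {\bfseries Shared:} List $S$, confidence parameter $\delta'$, unlabeled sample $U$ of size $n$.
\STATE Set $J\leftarrow\lfloor2d(d+1)\ln(n+1)\rfloor+1$ and $P\leftarrow\emptyset$.
\STATE Let $R\subseteq V(S)$ contain one vector for each pattern that occurs in $V(S)$.
\WHILE{$R\ne\emptyset$}
\STATE Let $q$ be a centerpoint of $R$, and add $q$ to $P$.
\STATE Draw a counterexample to $q$, and remove from $R$ every vector that errs on it.
\ENDWHILE
\STATE For each $q\in P$, append $m(1/2,\delta'/J)$ counterexamples to $q$ to the list $S$.
\STATE Return a $q\in P$ that minimizes $\hat e(q):=\min_{w\in V(S)}\widehat\Delta(q,w)$.
\end{algorithmic}}
\end{algorithm}

\begin{theorem}\label{thm:unlabeled}
Let $1\le n\le1/\epsilon$. Using Algorithm \ref{alg:base} as the subroutine of Algorithm \ref{alg:radon} gives
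\[
Q(d,\epsilon,n)\le\poly\big(d,\ln(1/\epsilon)\big)\cdot\exp\Big(\sqrt{2\ln(d+2)\ln(1/(\epsilon n))}\Big).
\]
\end{theorem}

This is a bound on queries only, as Algorithm \ref{alg:base} may list $n^{\Theta(d)}$ patterns. Together with Theorem \ref{thm:lower}, it determines the tradeoff between queries and unlabeled samples.

\begin{cor}\label{cor:tight}
There are absolute constants $d_0,c_1,c_2>0$ such that whenever $d\ge d_0$, $n\ge1$ and $\ln(1/\epsilon)\le d\le1/(\epsilon n)$,
\[
c_1\sqrt{\ln d\,\ln\frac1{\epsilon n}}\ \le\ \ln Q(d,\epsilon,n)\ \le\ c_2\sqrt{\ln d\,\ln\frac1{\epsilon n}}.
\]
The bounds for $n=1$ also hold for $Q(d,\epsilon,0)$.
\end{cor}

For example, if $d=\lceil\ln(1/\epsilon)\rceil$, then $\epsilon^{-0.99}$ unlabeled points change $\ln Q$ by only a constant factor. Both results are proved in Appendix \ref{sec:unlabeled_proof}.

\section{Conclusion}

We studied how many random mistakes are needed to train a linear classifier when only linear classifiers can be deployed. The answer lies strictly between the polylogarithmic cost of unrestricted queries and the polynomial cost of passive learning, and unlabeled data help little until there are nearly $1/\epsilon$ of them. Several questions remain. First, our bounds match only up to the constant in the exponent, which we have not optimized in the lower bound. Second, they do not match when $d$ is fixed and $\epsilon\to0$. Third, both algorithms rely on separability, and it is unclear how much of their advantage survives label noise.

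\newpage
\appendix

\section{Proof of Results in Section \ref{sec:lower}}\label{sec:lower_proof}

\subsection{Nested Systems of Constraints}

Fix $b\ge2$ and $N\ge3$, and let $v_1,\dots,v_N$ and $\kappa$ be as in Lemma \ref{lem:code}. Set $M_0=0$ and $M_h=b(1+M_{h-1})$, so that $M_h=b+\dots+b^h$.

A {\it system of depth $h$} assigns to each string $\omega\in[N]^{M_h}$ a finite indexed family $\mC_h(\omega)$ of affine functions on $\real^{2bh}$. We call the entries of $\omega$ {\it secrets}, and the functions {\it constraints}. Each constraint has a {\it level} in $\{0,\dots,2h-1\}$ and a {\it rank} in $\{0,\dots,M_h\}$. The index set, the levels and the ranks do not depend on $\omega$. Lower levels will later receive larger probabilities.

A {\it probe} is a pair $(u,s)\in\real^{2bh}\times[0,\infty)$, and it {\it violates} a constraint $c$ if $c(u)+s\le0$. Queries will be probes with $s=0$. The slack $s$ is needed for the induction. Along with the system, we specify for each $\omega$ which secrets a probe {\it hits}. The {\it progress} of a probe is the position in $\omega$ of the last secret that it hits, or $0$ if it hits none.

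\begin{lemma}\label{lem:system}
For every $h\ge0$, there are a system of depth $h$, a definition of hits, and a number $\rho_h\in(0,1]$ such that the following hold for all $\omega$.
\begin{enumerate}[{(1)}]
\item A constraint of rank $t$ depends only on the first $t$ secrets. If $N\ge4h$, there are at most $2NM_h$ constraints.
\item The set $F_h(\omega):=\{u: c(u)>0\text{ for all }c\in\mC_h(\omega)\}$ is a nonempty open subset of $[-2,2]^{2bh}$.
\item For a fixed probe, whether the $t$-th secret is hit depends only on the first $t$ secrets. Once the first $t-1$ are fixed, it is hit for at most two of its $N$ values.
\item A probe with $s\le\rho_h$ that violates no constraint hits every secret.
\item If a probe violates $c$ and violates no constraint of lower level than $c$, then $\rank(c)$ is at most one more than the progress of the probe.
\end{enumerate}
\end{lemma}

We use induction on $h$. For $h=0$ the space is a single point, there are no secrets or constraints, and all claims hold with $\rho_0=1$. Now let $h\ge1$.

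\paragraph{Coordinates and secrets.}
Let $p=2b(h-1)$. Write $u=(u_1,\dots,u_b,z)$ with $u_j\in\real^2$ and $z\in\real^p$, and write
\[
\omega=(\sigma_1,\omega_1,\sigma_2,\omega_2,\dots,\sigma_b,\omega_b),\qquad\sigma_j\in[N],\quad\omega_j\in[N]^{M_{h-1}}.
\]
The position of $\sigma_j$ in $\omega$ is $\pi_j:=(j-1)(1+M_{h-1})+1$.

Let $Z_0=(-1,1)^p$. Suppose that $Z_{j-1}$ is a nonempty open set determined by $\omega_1,\dots,\omega_{j-1}$. Choose an affine bijection $\phi_j$ of $\real^p$, also determined by $\omega_1,\dots,\omega_{j-1}$, such that $\phi_j^{-1}([-2,2]^p)\subseteq Z_{j-1}$. Define
\[
Z_j:=\phi_j^{-1}\big(F_{h-1}(\omega_j)\big).
\]
By (2) at depth $h-1$, $Z_j$ is a nonempty open subset of $Z_{j-1}$.

\paragraph{Constants.}
As $\omega$, $j$ and $c\in\mC_{h-1}(\omega_j)$ vary, there are finitely many affine functions $c\circ\phi_j$. We can therefore choose one $\eta>0$ such that all of them satisfy
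\begin{equation}\label{eq:eta}
\eta\,|c(\phi_j(z))|\le\kappa\max\{1,\|z\|_\infty\}\qquad\text{for all }z\in\real^p.
\end{equation}
Define
\[
\mu:=\min\{\kappa,\eta\rho_{h-1}\},\qquad\theta:=\frac\mu6,\qquad\rho_h:=\frac\mu2\Big(\frac\theta2\Big)^b .
\]
None of these numbers depends on $\omega$. Also, $\theta<1/6$ and $\rho_h<1$.

\paragraph{Constraints.}
Let $g_0(u):=\rho_h$, and let $g_j(u):=1-\ip{v_{\sigma_j}}{u_j}$ for $j\in[b]$. The family $\mC_h(\omega)$ consists of the following functions.
\begin{itemize}
\item {\it Guards}, of level $0$ and rank $0$:
\[
1-\ip{v_i}{u_j}\quad(i\in[N],\ j\in[b]),\qquad\qquad 1+z_k\ \text{ and }\ 1-z_k\quad(k\in[p]).
\]
\item {\it Copies}, of level $1+\level(c)$ and rank $\pi_j+\rank(c)$:
\[
g_j(u)+\eta\,c(\phi_j(z))\qquad(j\in[b],\ c\in\mC_{h-1}(\omega_j)).
\]
\item {\it Triggers}, of level $2h-1$ and rank $\pi_j$:
\[
\tfrac12\big(g_{j-1}(u)-\theta g_j(u)\big)\qquad(j\in[b]).
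\]
\end{itemize}
Copies have levels between $1$ and $2h-2$, strictly between those of the guards and the triggers.

\paragraph{Hits.}
A probe that violates a guard hits no secret. Suppose that $(u,s)$ violates no guard, and put $a_j:=g_j(u)+s$ for $0\le j\le b$. The functions $g_1,\dots,g_b$ are themselves guards, and Lemma \ref{lem:code} applies to each $u_j/(1+s)$. Hence
\begin{equation}\label{eq:guarded}
a_j>0,\qquad g_j(u)\le3(1+s),\qquad\|z\|_\infty\le1+s.
\end{equation}
For $j\in[b]$, define the {\it $j$-th induced probe} to be $(\phi_j(z),\,a_j/\eta)$. Dividing by $\eta$ shows that $(u,s)$ violates the $j$-th copy of $c$ if and only if the $j$-th induced probe violates $c$. We say that $(u,s)$ hits $\sigma_j$ if $a_j\le\kappa(1+s)$. We say that it hits an entry of $\omega_j$ if the $j$-th induced probe hits that entry in $\mC_{h-1}(\omega_j)$.

By the choice of $\mu$, and by (4) at depth $h-1$, we have the following fact.
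\begin{itemize}
\item[$(\ast)$] If a probe violates no guard and no copy, and $a_j\le\mu$ for some $j\in[b]$, then it hits $\sigma_j$ and every entry of $\omega_j$.
\end{itemize}

\begin{proof}[Proof of (1)]
Guards do not depend on $\omega$. The $j$-th trigger depends on no secret after $\sigma_j$. The $j$-th copy of $c$ depends only on $\omega_1,\dots,\omega_{j-1}$, on $\sigma_j$, and on the first $\rank(c)$ entries of $\omega_j$. If $N\ge4h$, the number of guards and triggers is $bN+4b(h-1)+b\le2bN$. The total is then at most $2bN+2bNM_{h-1}=2NM_h$.
\end{proof}

\begin{proof}[Proof of (2)]
The set $F_h(\omega)$ is open. It lies in $[-2,2]^{2bh}$ because of the guards and Lemma \ref{lem:code}. To see that it is nonempty, take $u_j=(1-\rho_h)v_{\sigma_j}$ and any $z\in Z_b$. Then $g_j(u)=\rho_h$ for all $0\le j\le b$. The guards are positive, since $\|u_j\|<1$ and $z\in Z_0$. The copies are positive, since $z\in Z_j$ for all $j$. Each trigger equals $(1-\theta)\rho_h/2>0$.
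\end{proof}

\begin{proof}[Proof of (3)]
Whether a guard is violated does not depend on $\omega$, so suppose that none is. Then $\sigma_j$ is hit if and only if $\ip{v_{\sigma_j}}{u_j/(1+s)}\ge1-\kappa$. By Lemma \ref{lem:code}, this holds for at most two values of $\sigma_j$. The $j$-th induced probe is determined by the secrets that precede $\omega_j$, so the claim for the entries of $\omega_j$ follows from (3) at depth $h-1$.
\end{proof}

\begin{proof}[Proof of (4)]
Since the $j$-th trigger is not violated, $\theta g_j(u)<g_{j-1}(u)+2s$. Using $s\le\rho_h$, we get
\[
\theta a_j<a_{j-1}+(1+\theta)s\le a_{j-1}+2\rho_h .
\]
As $a_0\le2\rho_h$, induction on $j$ gives $a_j\le2\rho_h(2/\theta)^j\le\mu$ for all $j\in[b]$. Now apply $(\ast)$.
\end{proof}

\begin{proof}[Proof of (5)]
If $c$ is a guard, its rank is $0$ and we are done. Otherwise no guard is violated, so \eqref{eq:guarded} holds.

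Suppose that $c$ is the $j$-th copy of $c'$. By \eqref{eq:eta} and \eqref{eq:guarded},
\[
a_j\le-\eta\,c'(\phi_j(z))\le\kappa(1+s),
\]
so $\sigma_j$ is hit. Let $t'$ be the progress of the $j$-th induced probe. The progress of $(u,s)$ is then at least $\pi_j+t'$, including when $t'=0$. The induced probe violates $c'$, and violates no constraint of lower level in $\mC_{h-1}(\omega_j)$. By (5) at depth $h-1$, $\rank(c')\le t'+1$. Therefore $\rank(c)\le\pi_j+t'+1$.

Finally, suppose that $c$ is the $j$-th trigger, so that no guard or copy is violated. If $j=1$, then $\rank(c)=1$ and we are done. If $j\ge2$, the violation and \eqref{eq:guarded} give
\[
a_{j-1}+s\le\theta g_j(u)\le3\theta(1+s).
\]
Since $a_{j-1}>0$ and $\theta<1/6$, this implies $s\le1$, and then $a_{j-1}\le6\theta=\mu$. By $(\ast)$, the probe hits $\sigma_{j-1}$ and all of $\omega_{j-1}$. Its progress is therefore at least $\pi_j-1=\rank(c)-1$.
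\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We use the system of depth $K$ with
\[
M:=M_K,\qquad N:=16M^2,\qquad W:=(4M)^4 .
\]
Then $b^K\le M<2b^K$ and $N\ge4K$. By Lemma \ref{lem:system}(1), the number $C$ of constraints is at most $32M^3$, so $MC/W\le1/8$.

{\it The distributions.}
Give each $c\in\mC_K(\omega)$ the weight $W^{-\level(c)}\le1$. Add one more constraint, the constant function $1$, with rank $0$ and weight $nW$. We call it the {\it anchor}. To a constraint $c(u)=c_0+\ip{\bar c}{u}$ we associate the vector $x_c=(c_0,\bar c,0,\dots,0)\in\real^d$. A draw from $\mD_\omega$ is the example $(yx_c,y)$, where $c$ is chosen with probability proportional to its weight and $y$ is an independent uniform sign.

Say that $w$ violates $c$ if $\ip{w}{x_c}\le0$. A counterexample to $w$ thus corresponds to a violated constraint, chosen in proportion to its weight. If the first coordinate of $w$ is not positive, then $w$ violates the anchor. Otherwise $w$ is a positive multiple of a vector $(1,u,\dots)$ with $u\in\real^{2bK}$, and it violates the same constraints as the probe $(u,0)$. We define the progress of $w$ to be $0$ in the first case, and the progress of this probe in the second.

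By Lemma \ref{lem:system}(2), $\mD_\omega$ satisfies Assumption \ref{asm:sep}. Since $C<W$ and $4M<8b^K\le b^{4K}$, every constraint has probability at least
\begin{equation}\label{eq:minmass}
\frac{W^{-(2K-1)}}{nW+C}>\frac{(4M)^{-8K}}{2n}\ge\frac{b^{-33K^2}}n\ge\epsilon .
\end{equation}
So any $w$ that violates a constraint has error more than $\epsilon$.

{\it A single query.}
Let $1\le t\le M$, and suppose that $w$ has progress at most $t-1$. We claim that $w$ violates some constraint, and that a counterexample to $w$ has rank greater than $t$ with probability at most $C/W$.

If $w$ violates the anchor, this holds because all other constraints have total weight at most $C$. Otherwise, the last secret is not hit, so some constraint is violated by Lemma \ref{lem:system}(4). Let $\lambda$ be the lowest level of a violated constraint. By Lemma \ref{lem:system}(5), every violated constraint of level $\lambda$ has rank at most $t$. The violated constraints of rank greater than $t$ therefore have total weight at most $CW^{-\lambda-1}$, while all violated constraints together have weight at least $W^{-\lambda}$. This proves the claim.

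{\it The whole run.}
Draw $\omega$ uniformly at random. Consider an update rule with $T\le M-1$ queries, extended arbitrarily to transcripts that cannot occur. We compare its real run on $\mD_\omega$ with the following {\it ideal run}. All $n$ unlabeled points come from the anchor, with independent signs. The $t$-th query is answered by a violated constraint of rank at most $t$, chosen in proportion to its weight, or by the anchor if there is no such constraint. All random choices use coins independent of $\omega$.

Let $w_1,\dots,w_{T+1}$ be the queries and the output of the ideal run. By Lemma \ref{lem:system}(1) and induction, $w_t$ is determined by the coins and the first $t-1$ secrets. Let $i\ge t$, and condition on the coins and the first $i-1$ secrets. By Lemma \ref{lem:system}(3), $w_t$ hits the $i$-th secret with probability at most $2/N$. Let $G$ be the event that $w_t$ has progress at most $t-1$ for every $t\le T+1$. A union bound shows that $G$ fails with probability at most $2M^2/N=1/8$.

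Conditioned on having rank at most $t$, a real answer to $w_t$ has the distribution of the ideal answer. Likewise, conditioned on coming entirely from the anchor, the real unlabeled sample has the ideal distribution. Using additional independent coins, we can therefore couple the two runs so that they agree until one of these conditions fails. The condition on the unlabeled sample fails with probability at most $n\cdot C/(nW)=C/W$. By the claim, for each $t\le T$, the probability that $w_t$ has progress at most $t-1$ and the runs first separate at the $t$-th query is at most $C/W$.

Hence, with probability at least $1-1/8-(T+1)C/W\ge3/4$, the event $G$ holds and the runs agree. In that case the real output is $w_{T+1}$, which violates a constraint by the claim with $t=T+1\le M$. By \eqref{eq:minmass}, its error exceeds $\epsilon$. Since this has probability at least $3/4$ for a random $\omega$, it does for some fixed $\omega$. The theorem follows because $M\ge b^K$.
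\end{proof}

The same bound holds for classifiers with a bias term on $\real^{d-1}$. Over all $\omega$ the proof uses finitely many vectors $x_c$, all nonzero, so after one fixed rotation each has a nonzero last coordinate $\xi_c$. We can then present $c$ as the example $(x_c/\xi_c,\sgn\xi_c)$, whose last coordinate is $1$.

\subsection{Proof of Corollary \ref{cor:finite}}

\begin{proof}
Apply Theorem \ref{thm:lower} with $b=2$, $n=1$, $K=\lfloor(d-1)/4\rfloor$ and $\epsilon=2^{-33K^2}$. Multiplying the weights in its proof by $W^{2K-1}$ makes them integers, with sum less than $2W^{2K}\le2^{33K^2}$. Thus $\mD_\omega$ is uniform on a list, with repetitions, of at most $2^{33K^2+1}$ examples. For the last statement, note that $Q(d,\epsilon,0)\ge Q(d,\epsilon,1)\ge2^K$, while $d$ and $\ln(1/\epsilon)$ are polynomial in $K$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper_proof}

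If a query has error $0$, the learner stops with a perfect classifier, so we may ignore this case. We analyze Algorithm \ref{alg:radon} for a general subroutine. Call a procedure {\it consistent} if its output lies in the version space as it was when the procedure was called.

\begin{lemma}\label{lem:train}
Let $K\ge1$, and suppose that \textsc{Base} is consistent. Then $\textsc{Train}(K)$ calls \textsc{Base} $r^K$ times, and outside these calls it makes
\[
O\big(Kr^{K+3}(dK\ln r+\ln(1/\delta'))\big)
\]
queries. With probability at least $1-2r^K\delta'$, its output has error at most $\epsilon_0\,r^{-K(K+1)/2}$, where $\epsilon_0$ is the largest error among the outputs of \textsc{Base}.
\end{lemma}

\begin{proof}
There are $r^{K-k}$ calls to $\textsc{Train}(k)$. For $k\ge1$, they draw $r^{K-k+1}$ batches in total, each of size $O(r^{k+2}(dK\ln r+\ln(1/\delta')))$. Summing over $k$ gives the number of queries. It also shows that there are at most $2r^K$ batches. With probability at least $1-2r^K\delta'$, the conclusion of Lemma \ref{lem:batch} holds for all of them, and we assume that it does.

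Each $\textsc{Train}(k)$ is consistent, by induction on $k$. Indeed, version spaces only shrink, so $w_1,\dots,w_r$ all lie in the version space at the start of the call. By convexity, so does their Radon point.

Let $\epsilon_k$ be the largest error among the outputs of $\textsc{Train}(k)$. Consider one call with $k\ge1$, and let $i<j$. The batch for $w_i$ is in $S$ before the call that produces $w_j$ begins. By consistency and Lemma \ref{lem:batch},
\[
\mD(E(w_i)\cap E(w_j))\le r^{-(k+2)}\epsilon_{k-1}.
\]
Lemma \ref{lem:radon} now gives $\epsilon_k\le\binom r2r^{-(k+2)}\epsilon_{k-1}\le r^{-k}\epsilon_{k-1}$. Applying this for $k=1,\dots,K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
An ERM is consistent, makes no queries, and has $\epsilon_0\le1$. By Lemma \ref{lem:train}, with probability at least $1-\delta$ the error is at most $r^{-K^2/2}\le\epsilon$. The bound on the number of queries follows from the same lemma and $r^K\le r\exp(\sqrt{2\ln r\ln(1/\epsilon)})$.
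\end{proof}

\section{Proof of Results in Section \ref{sec:unlabeled}}\label{sec:unlabeled_proof}

Throughout this section, $\Lambda:=\ln(1/(\epsilon n))\ge0$.

\subsection{Proof of Theorem \ref{thm:unlabeled}}

Let $\Delta(w,w')$ be the probability under $\mD$ that $\sgn\ip{w}{x}\ne\sgn\ip{w'}{x}$. Since $y=\sgn\ip{w^*}{x}$ almost surely, $\Delta(w,w^*)=\err(w)$.

The pattern of $w$ on a set of $k$ points is determined by which points lie in each of the halfspaces $\ip{w}{x}\le0$ and $\ip{-w}{x}\le0$. By Sauer's lemma, there are at most $(k+1)^{2d}$ patterns.

\begin{lemma}\label{lem:uniform}
Let $\alpha:=32d\ln(2n+1)/n$. With probability at least $5/6$ over $U$, all $w,w'\in\real^d$ satisfy
\begin{equation}\label{eq:uniform}
\Delta(w,w')\le2\widehat\Delta(w,w')+\alpha\qquad\text{and}\qquad\widehat\Delta(w,w')\le2\Delta(w,w')+\alpha .
\end{equation}
\end{lemma}

\begin{proof}
We use the relative deviation bounds of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl}. For a class of sets with growth function $\Pi$, let $\zeta=4(\ln\Pi(2n)+\ln(4/\delta))/n$, and write $\nu$ and $\hat\nu$ for the true and empirical probabilities of a set. Then each of the inequalities $\nu-\hat\nu\le\sqrt{\zeta\nu}$ and $\hat\nu-\nu\le\sqrt{\zeta\hat\nu}$ holds for all sets in the class with probability at least $1-\delta$. As $\sqrt{\zeta\nu}\le(\zeta+\nu)/2$, they imply $\nu\le2\hat\nu+\zeta$ and $\hat\nu\le2\nu+\zeta$. Our disagreement sets have $\Pi(2n)\le(2n+1)^{4d}$, and taking $\delta=1/12$ gives $\zeta\le\alpha$.
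\end{proof}

\begin{lemma}\label{lem:base}
Algorithm \ref{alg:base} is consistent and makes at most $J(1+m(1/2,\delta'/J))$ queries. If $U$ satisfies \eqref{eq:uniform}, then conditioned on any history before the call, its output has error at most $14J\alpha/\delta'$ with probability at least $1-2\delta'$.
\end{lemma}

\begin{proof}
Every $q\in P$ lies in the convex hull of the initial set $R$, so the algorithm is consistent.

The vectors that err on a counterexample to $q$ form a closed halfspace containing $q$. By Proposition \ref{prop:center}, each iteration of the loop removes at least a $1/(d+1)$ fraction of $R$. After $t$ iterations $|R|\le(n+1)^{2d}e^{-t/(d+1)}$, so there are at most $J$ iterations. This gives the number of queries.

Since $w^*\in V(S)$, some $w^\circ\in R$ has the same pattern as $w^*$. By \eqref{eq:uniform}, $\err(w^\circ)\le\alpha$. A counterexample to $q$ removes $w^\circ$ with probability at most $\err(w^\circ)/\err(q)$. Hence the probability that $w^\circ$ is removed in an iteration with $\err(q)>J\alpha/\delta'$ is at most $\delta'$. But $w^\circ$ is removed in some iteration. So with probability at least $1-\delta'$, there is a $q^\circ\in P$ with $\err(q^\circ)\le J\alpha/\delta'$. Taking $w=w^*$ in the definition of $\hat e$ and using \eqref{eq:uniform},
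\[
\hat e(q^\circ)\le 2J\alpha/\delta'+\alpha .
\]

By Lemma \ref{lem:batch}, with probability at least $1-\delta'$, every $q\in P$ and every $w$ in the final version space satisfy $\mD(E(q)\setminus E(w))\ge\err(q)/2$. On $E(q)\setminus E(w)$ the two classifiers have different signs, so $\Delta(q,w)\ge\err(q)/2$. By \eqref{eq:uniform}, it follows that $\err(q)\le4\hat e(q)+2\alpha$ for all $q\in P$. The output minimizes $\hat e$, so its error is at most
\[
4\hat e(q^\circ)+2\alpha\le8J\alpha/\delta'+6\alpha\le14J\alpha/\delta'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unlabeled}]
Let $B:=336J\alpha n$. Then $r\le B\le\poly(d,\ln(1/\epsilon))$, because $n\le1/\epsilon$. Run $\textsc{Train}(K)$ with
\[
K:=1+\Big\lceil\sqrt{2(\Lambda+\ln B)/\ln r}\,\Big\rceil,\qquad\delta':=\frac1{24r^K}.
\]
The conclusion of Lemma \ref{lem:uniform}, that of Lemma \ref{lem:train}, and that of Lemma \ref{lem:base} for all $r^K$ calls hold together with probability at least $1-\frac16-\frac1{12}-\frac1{12}=\frac23$. In that case $\epsilon_0\le14J\alpha/\delta'=Br^K/n$, and the output has error at most
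\[
\frac Bn\,r^{-K(K-1)/2}\le\frac Bn\,r^{-(K-1)^2/2}\le\frac{e^{-\Lambda}}n=\epsilon .
\]
By Lemmas \ref{lem:train} and \ref{lem:base}, the number of queries is at most $r^K\poly(d,\ln(1/\epsilon))$. Finally, since $r\le B$,
\[
r^K\le r^2\exp\big(\sqrt{2\Lambda\ln r}+\sqrt{2\ln B\ln r}\big)\le r^2B^{\sqrt2}\exp\big(\sqrt{2\Lambda\ln r}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:tight}}

\begin{proof}
The hypotheses give $\ln d\le\Lambda\le\ln(1/\epsilon)\le d$. Any factor $\poly(d,\ln(1/\epsilon))$ is therefore at most $\exp(O(\ln d))\le\exp(O(\sqrt{\Lambda\ln d}))$. The upper bound follows from Theorem \ref{thm:unlabeled}, and the upper bound on $Q(d,\epsilon,0)$ follows from Theorem \ref{thm:upper}.

For the lower bound, let $d\ge2^{33}$ and define
\[
b:=\lfloor d^{1/33}\rfloor\ge2,\qquad K:=\Big\lfloor\sqrt{\Lambda/(33\ln b)}\Big\rfloor .
\]
Since $33\ln b\le\ln d\le\Lambda$, we have $K\ge1$. Since $K\le\sqrt\Lambda\le\sqrt d$, we have $2bK+1\le d$. Moreover, $\epsilon n=e^{-\Lambda}\le b^{-33K^2}$. Using Theorem \ref{thm:lower} and $\ln b\ge(\ln d)/66$, we obtain
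\[
\ln Q(d,\epsilon,n)\ge K\ln b\ge\frac12\sqrt{\frac{\Lambda\ln b}{33}}\ge\frac1{94}\sqrt{\Lambda\ln d}.
\]
The lower bound without unlabeled data follows from $Q(d,\epsilon,0)\ge Q(d,\epsilon,1)$.
\end{proof}

\end{document}
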